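\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[boxed]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\capp}{\mathrm{cap}}

\begin{document}

\title{Retrieving a heavily perturbed database from a fixed number of ``Yes''
answers in the low-dimensional querying model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Retrieving a database from a fixed number of ``Yes'' answers}
\institute{}
\maketitle

\begin{abstract}
Choromanski, Rostamizadeh and Syed gave an online attack that answers $T$ linear
queries from a $d$-dimensional subspace with average error $\tilde O(1/\sqrt T)$,
seeing only whether each heavily perturbed answer exceeds a threshold of its
choice. We ask what an attacker can still do if the oracle shuts down after its
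$k$-th ``Yes''. We assume that the noise has a known upper endpoint and falls
within $x$ of it with probability $\Theta(x^{\alpha})$, for a known $\alpha\geq0$.
The queries are independent, with an unknown bounded density that is bounded away
from zero near its mean. For all fixed $d$, $k$ and $\alpha$ we show that the
optimal error is $\tilde\Theta(T^{-\gamma_k})$, where $\gamma_k$ is computed from
an explicit linear recursion. A single ``Yes'' gives error
$\tilde\Theta(T^{-1/(d+2+2\alpha)})$ in every dimension $d\geq2$. For $\alpha<2$
the number of ``Yes'' answers necessary and sufficient for error
$\tilde O(1/\sqrt T)$ is $\frac{\log(2-\alpha)}{1-\alpha}\,d+O_\alpha(1)$, which
for uniform noise reads $d+O(1)$. For $\alpha\geq2$ no fixed number suffices. The
algorithm takes $O(dD)$ time per query on a database of size $D$, plus $O(d^3)$
per ``Yes''. The lower bound holds for all algorithms. For $\alpha<2$ a second
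algorithm attains error $\tilde O(1/\sqrt T)$ on every query sequence with
$O_\alpha(d)$ ``Yes'' answers.
\end{abstract}

\section{Introduction}

The curator of a sensitive database can limit what is disclosed in several ways.
The first is to add noise to the answers, and since the work of Dinur and Nissim
\cite{DN} it has been known that a small amount is not enough. The second is to
withhold the noisy answer and report only whether it exceeds a threshold.
Choromanski, Rostamizadeh and Syed \cite{CRS} studied both defenses together. In
their model the noise is bounded but as large as the answers themselves, and the
adversary does not choose the queries. These arrive at random from a
low-dimensional subspace, and the adversary must answer them while it is still
learning. Their \textit{OnlineBisection} algorithm attacks this model with
average error $\tilde O(1/\sqrt T)$.

A threshold oracle usually comes with a third defense, which is absent from
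\cite{CRS}. In the sparse vector technique \cite{DR} the oracle may say ``No''
arbitrarily often, but it halts after saying ``Yes'' $k$ times. Chen and
Machanavajjhala \cite{CM} showed that variants of the technique without this
cutoff admit reconstruction attacks. A fixed cutoff also stops
\textit{OnlineBisection}. That algorithm aims its thresholds at the middle of the
noise, where both answers are common, and its last phase collects
$\tilde\Theta(T)$ answers. How many ``Yes'' answers does an attack in this model
really need?

One might expect that filtering out heavy noise takes a growing number of them,
and that in any case each of the $d$ unknown coordinates needs its own. We show
that neither is true in general. For regular query distributions and noise with
a power-law edge (both defined in Section~\ref{sec:model}), we determine the
optimal error up to logarithmic factors for every fixed cutoff and dimension. One
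``Yes'' reveals the whole projection of the database onto the query-space with
polynomially small error. With uniform noise, $d+3$ of them give the rate of
\cite{CRS}, and $d-1$ do not. Whether some fixed cutoff allows that rate depends
only on the behavior of the noise at the edge of its support. These results do
not contradict the privacy of the standard sparse vector mechanism, which uses
unbounded noise and also perturbs the threshold.

The closest earlier work concerns noiseless search in which one of the two
answers is expensive. In one dimension this is the egg-dropping puzzle, and its
online form underlies the pricing algorithm of Kleinberg and Leighton \cite{KL}.
Our exponent for $d=1$ without noise is the doubly exponential schedule of that
paper. Trade-offs between the two kinds of answers also appear in apple tasting
\cite{HLL}. For adversarial queries in $d$ dimensions, Liu, Paes Leme and
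Schneider \cite{LPS}, improving on \cite{PS}, gave a pricing algorithm that
receives $O(d\log\log T+d\log d)$ expensive answers. That guarantee assumes exact
answers, and it does not determine the error for a given cutoff. For noisy
answers, Chen, Liu and Wang \cite{CLW} minimize the total number of oracle calls,
counting both answers alike. Finally, it is classical that the endpoint of a
distribution can be estimated faster than $1/\sqrt T$ when its edge exponent is
below $2$ (see \cite{Hall}). The same number is critical here.

The volume of the set of databases consistent with the answers is not enough to
find the exact exponent, because the cost of the next ``Yes'' depends on the
shape of that set. We follow all $d$ of its widths. Our algorithm moves a
paraboloid through a box. The lower bound shows that no strategy can do
substantially better in even one of the $d$ widths, whatever it gives up in the
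others. It rests on two inequalities for caps of convex bodies. The first is
related to cap-volume estimates for random polytopes \cite{BL}, and we prove it
with the change of variables that Minty \cite{Minty} introduced for monotone
operators. The second charges narrow caps to the surface area that they remove.

\section{Model description and main result}\label{sec:model}

We use the model of \cite{CRS}. The database is $w^*\in[0,1]^D$. The queries lie
in $[0,1]^D\cap\mathcal U$ for a known $d$-dimensional subspace $\mathcal U$, and
each answer is perturbed by an independent copy of $D\mathcal E$, where
$\mathcal E$ is bounded. We identify $\mathcal U$ with $\R^d$, divide all vectors
by $\sqrt D$, and divide all answers and errors by $D$. The queries
$q^1,\ldots,q^T$ then lie in the unit ball $\B\subset\R^d$. The projected
database $w$ ranges over a convex body $\mathcal W\subseteq\B$, and the noise is
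$\mathcal E$. Unless stated otherwise, the queries are drawn independently from a
distribution $\mathcal D$, independently of the noise.

Let $u$ be the essential supremum of $\mathcal E$. Write the noise in round $t$
as $u-\zeta^t$ and the threshold as $u+\tau^t$, and put $F(x)=\PP(\zeta^t<x)$.
Having seen $q^t$, the algorithm chooses $\tau^t$, and the oracle says
\[
 \text{``Yes'' if } q^t\cdot w>\tau^t+\zeta^t,\qquad\text{``No'' otherwise.}
\]
Thus ``Yes'' has probability $F(q^t\cdot w-\tau^t)$, and it implies
$q^t\cdot w>\tau^t$. The algorithm can \emph{skip} a round by taking $\tau^t=1$.
It then outputs an answer $z^t$. Its average error is
$e_{av}=\frac1T\sum_t|z^t-q^t\cdot w|$. An oracle \emph{with cutoff $k$} gives no
further responses after its $k$-th ``Yes''. The algorithm must still answer the
remaining queries.

\begin{definition}
The noise has \emph{edge exponent} $\alpha\geq0$ if there are $c_1,c_2>0$ with
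$c_1x^\alpha\leq F(x)\leq c_2x^\alpha$ for $0<x\leq1$.
\end{definition}

Uniform noise has $\alpha=1$, as do truncated Gaussian and truncated Laplace
noise. A sum of $j$ independent uniform variables has $\alpha=j$. We also allow
atoms, so exact answers are covered by $\alpha=0$.

\begin{definition}
The distribution $\mathcal D$ is \emph{regular} if it has a bounded density on
$\R^d$ that is bounded away from zero in a neighborhood of its mean.
\end{definition}

Every log-concave density supported in $\B$ is regular. This includes the uniform
distribution on $[0,1]^D\cap\mathcal U$, when that set has dimension $d$.

\begin{definition}\label{def:rec}
Let $m=d+1+2\alpha$. Define $\xi^0,\xi^1,\ldots\in\R^d$ by $\xi^0=0$ and
\begin{equation}\label{eq:rec}
 \xi^i_d=\frac1m\Big(2+3\xi^{i-1}_1+\sum_{j=1}^d\xi^{i-1}_j\Big),\qquad
 \xi^i_j=\frac{\xi^{i-1}_{j+1}+\xi^i_d}{2}\quad(1\leq j<d).
\end{equation}
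Put $\Gamma_k=\xi^k_1$ and $\gamma_k=\Gamma_k/(1+\Gamma_k)$.
\end{definition}

Logarithms are natural and $L=\log T$. Everything except $T$ is fixed, and $T$ is
sufficiently large. Unless stated otherwise, implicit constants may depend on all
the fixed parameters of the model. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d,k\geq1$, let $\mathcal D$ be regular, let the noise have edge exponent
$\alpha$, and let the oracle have cutoff $k$.
\begin{enumerate}
\item[(a)] There is an algorithm, given only $\mathcal U,T,k,u$ and $\alpha$, that
for every $w\in\mathcal W$ achieves
$e_{av}=O(L^{4d+\alpha+10}\,T^{-\gamma_k})$ with probability at least $1-T^{-3}$.
\item[(b)] If $w$ is uniform in $\mathcal W$, then every algorithm, even one that
knows $\mathcal D$ and $F$, has $e_{av}=\Omega(L^{-3d-14}\,T^{-\gamma_k})$ with
probability $1-O(1/L)$.
\end{enumerate}
\end{theorem}

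For $d\geq2$ we have $\gamma_1=1/(d+2+2\alpha)$. For $d=1$ and $\alpha=0$ we have
$\gamma_k=1-2^{-k}$. For $d=2$ and uniform noise the first four exponents are
\[
 \tfrac16,\qquad \tfrac{13}{38},\qquad \tfrac{99}{224},\qquad \tfrac{677}{1302}.
\]
By Theorem~\ref{thm:main}, error $\tilde O(1/\sqrt T)$ is achievable exactly when
$\Gamma_k\geq1$. This answers the question from the introduction.

\begin{corollary}\label{cor:count}
In the setting of Theorem~\ref{thm:main}, let $k^*$ be the smallest fixed cutoff
that allows average error $\tilde O(1/\sqrt T)$. If $\alpha=1$, then
$d\leq k^*\leq d+3$. If $\alpha<2$ and $\alpha\neq1$, then
\[
 k^*=\frac{\log(2-\alpha)}{1-\alpha}\,d+O_\alpha(1),
\]
where the last term is bounded independently of $d$. If $\alpha\geq2$, there is no
such cutoff.
\end{corollary}

The same analysis settles the batch problem, in which only the final hypothesis
$w_T$ is evaluated.

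\begin{corollary}\label{cor:batch}
Let $\beta_k$ be the value of $\xi^k_1$ when the term $3\xi^{i-1}_1$ in
\eqref{eq:rec} is replaced by $\xi^{i-1}_1$. Both parts of
Theorem~\ref{thm:main} hold for $\|w_T-w\|$ and for
$\EE_{q\sim\mathcal D}|q\cdot(w_T-w)|$ in place of $e_{av}$, with bounds
$\tilde O(T^{-\beta_k})$ and $\tilde\Omega(T^{-\beta_k})$.
\end{corollary}

Two further results show that the change at $\alpha=2$ does not come from the
regularity of $\mathcal D$. Below it, $O_\alpha(d)$ ``Yes'' answers suffice for
arbitrary queries.

\begin{theorem}\label{thm:any}
Let $1\leq\alpha<2$ and suppose that $F(x)\geq c_1x^\alpha$ on $(0,1]$. With
cutoff $\lfloor 3d/(2-\alpha)\rfloor$ there is an algorithm, given
$\mathcal U,T,u$ and $\alpha$, that for every $w\in\mathcal W$ and every fixed
sequence of queries achieves $e_{av}=O(d^2L^4/\sqrt T)$ with probability at least
$1-T^{-3}$. The implicit constant is absolute once $T\geq T_0(d,\alpha,c_1)$.
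\end{theorem}

Noise with edge exponent below $1$ satisfies this hypothesis with $\alpha=1$. We
make no claim about the running time of this second algorithm. Above the critical
exponent, under a smoothness assumption, the rate of \cite{CRS} requires
$\tilde\Omega(T)$ ``Yes'' answers.

\begin{proposition}\label{prop:smooth}
Let $\alpha>2$, and let $F$ be continuously differentiable with
$F'\leq C\,(F(1-F))^{1-1/\alpha}$, as for the noise density proportional to
$(u^2-x^2)^{\alpha-1}$ on $[-u,u]$. Let $\mathcal D$ be any distribution of nonzero
queries. There is $c>0$ such that for all $1\leq k\leq T$ and every algorithm with
cutoff $k$, some $w\in\mathcal W$ has
$\EE\,e_{av}\geq c\,T^{-1/2}(T/k)^{1/2-1/\alpha}$.
\end{proposition}

The next two sections prove Theorem~\ref{thm:main}. The other statements are
proved in the Appendix.

\section{The Algorithm}

A \emph{profile} is a vector $A$ with $A_1\geq\cdots\geq A_d>0$. The \emph{box}
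with center $\hat w$, orthonormal frame $e^1,\ldots,e^d$ and profile $A$ is the set
of $x$ with $|(x-\hat w)\cdot e^j|\leq A_j$ for all $j$. Put
\begin{equation}\label{eq:param}
 R=T^{1/(1+\Gamma_k)},\qquad
 A^i=\big(R^{-\xi^i_1},\ldots,R^{-\xi^i_d}\big),\qquad h_i=A^i_d .
\end{equation}
Our algorithm, \textit{OnlineSweep}, keeps a box that contains $w$ with high
probability, and it answers with the center of that box. Each ``Yes'' replaces the
box by a smaller one. Unlike the hypercube of \cite{CRS}, the box rotates and has
unequal sides.

\medskip
\begin{algorithm}[H]
\textbf{Algorithm 1 - \textit{OnlineSweep}}\\
\textbf{Input:} A stream of $T$ queries and an oracle with cutoff $k$.\\
\textbf{Output:} The answer $\hat w\cdot q^t$ to each query, for the current
$\hat w$.\\
\Begin{
 Let $\hat w=0$ and let $e^1,\ldots,e^d$ be any orthonormal frame.\\
 Skip the first $\lceil L^2\rceil$ rounds and let $\bar q$ be the mean of their
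 queries.\\
 \For{$i=1,\ldots,k$}{
   Run \textit{ShrinkBox}$(L^4A^{i-1},h_i)$.\\
 }
 Skip all remaining rounds.\\
}
\end{algorithm}

\medskip
\begin{algorithm}[H]
\textbf{Algorithm 2 - \textit{ShrinkBox}}\\
\textbf{Input:} A profile $A$ and a step $h$. Coordinates refer to the current
frame.\\
\textbf{Output:} An updated center $\hat w$ and frame $e^1,\ldots,e^d$.\\
\Begin{
 Choose the sign of $e^1$ so that $\bar q_1\geq0$, and let $p=\bar q+e^1/L$.\\
 Let $N=\lceil L^{2d+\alpha+2}\,h^{-\alpha}\prod_{j\geq2}\sqrt{A_j/h}\,\rceil$.\\
 \For{$\lambda=L^2A_1,\ L^2A_1-h,\ L^2A_1-2h,\ldots$}{
  \For{each of the next $N$ queries $q$}{
   If $q_1<1/L$, skip the round and go to the next query.\\
   Let $g_j=LA_j\,(q_j/q_1-p_j/p_1)$ for $j\geq2$.\\
   Call the oracle with
   $\tau=q\cdot\hat w+q_1\big(\lambda+\sum_{j\geq2}g_j^2/(2LA_j)\big)$.\\
   \If{the oracle says ``Yes''}{
     Let $f^j=e^j-(q_j/q_1)\,e^1$ for $j\geq2$.\\
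     Update $\hat w\leftarrow\hat w+\sum_{j\geq2}g_jf^j
        +\frac{\tau-q\cdot\hat w}{q_1}\,e^1$.\\
     Apply Gram--Schmidt to $f^2,\ldots,f^d,e^1$, in this order, to get the new
     frame, and \textbf{return}.\\
   }
  }
 }
}
\end{algorithm}
\medskip

The algorithm stops when the stream ends, even in the middle of a call.

For a fixed level $\lambda$, all the hyperplanes $q\cdot x=\tau$ are tangent to
one paraboloid. While $w$ is inside the paraboloid the oracle must say ``No'',
whatever the noise. As $\lambda$ decreases, the paraboloid moves along the longest
side of the box and eventually uncovers $w$. It moves so slowly that a ``Yes''
arrives before $w$ is more than $3h$ outside. At that moment the only tangent
hyperplanes that separate $w$ from the paraboloid are those that touch it near
$w$. So the time of the ``Yes'' gives one coordinate of $w$, and the direction of
the query that caused it gives the other $d-1$. The point of tangency becomes the
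new center.

\section{Theoretical analysis}

We first state five lemmas, whose proofs are in the Appendix, and then derive
Theorem~\ref{thm:main} from them. For a profile $A$ and $0<h\leq A_d$ define
\[
 A[h]=\big(\sqrt{hA_2},\ldots,\sqrt{hA_d},\,h\big),\qquad
 \cost(A,h)=\frac{A_1\sqrt{A_2\cdots A_d}}{h^{m/2}} .
\]
The lemmas say that, up to logarithmic factors, $\cost(A,h)$ rounds and one
``Yes'' turn the profile $A$ into $A[h]$, and cannot improve on any coordinate of
$A[h]$. The recursion \eqref{eq:rec} makes the total error of each such phase
equal to $R$.

\begin{lemma}\label{lem:rec}
For $i\geq1$ we have $\xi^i_1\leq\cdots\leq\xi^i_d$, and $\xi^i_j>\xi^{i-1}_j$ for
all $j$. Moreover $A^{i-1}[h_i]=A^i$ and
$\cost(A^{i-1},h_i)=R^{1+\Gamma_{i-1}}$.
\end{lemma}

\begin{lemma}\label{lem:sweep}
Suppose that $\|\bar q\|\leq1$ and that the density of $\mathcal D$ is at least
$c_0$ within distance $r_0$ of $\bar q$, for constants $c_0,r_0>0$. Suppose that
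$w$ lies in the current box with profile $A$, and that $h\leq\min(1,A_d)$. On an
infinite stream, with probability at least $1-e^{-c_0c_1L^2}$, the call
\textit{ShrinkBox}$(A,h)$ returns within $6L^{2d+\alpha+4}\cost(A,h)$ rounds, and
$w$ lies in the new box with profile $L^2A[h]$.
\end{lemma}

The remaining lemmas serve the lower bound. We write $|K|$ for the volume of $K$
in the appropriate dimension.

\begin{definition}
For a bounded convex set $K$, let $r_j(K)$ be the largest radius of a
$j$-dimensional ball in the closure of $K$. We call $K$ \emph{$A$-wide} if
$r_j(K)\geq A_j$ for all $j$. We also write
$\capp(K,q,H)=\{x\in K:\ q\cdot x\geq\sup_{y\in K}q\cdot y-H\}$.
\end{definition}

The first geometric lemma says that shallow cuts in random directions remove
volume slowly.

\begin{lemma}\label{lem:cap}
Let $P\subseteq\B$ be an $A$-wide convex set, let $K\subseteq P$ be convex, and
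let $0<H\leq1$. Then, with $C_d$ depending only on $d$,
\[
 \int_{\B}|\capp(K,q,H)|\,dq\ \leq\
 C_d\,\frac{H^{(d+1)/2}\log(e/H)}{A_1\sqrt{A_2\cdots A_d}}\,|P| .
\]
\end{lemma}

The second says that deep cuts rarely produce narrow pieces, in whatever
directions they are made. A \emph{peeling} of $P$ is a sequence $K_0=P$,
$K_t=K_{t-1}\setminus C_t$, in which the \emph{piece} $C_t$ is the intersection
of $K_{t-1}$ with an open halfspace. The \emph{depth} of a point of $C_t$ is its
distance from the boundary of that halfspace.

\begin{lemma}\label{lem:peel}
Let $P$ be an $A$-wide convex set, let $0<h\leq A_d$, and let
$0<\delta\leq1/(4d^2)$. In any peeling of $P$, the points that have depth at least
$h$ and lie in a piece that is not $\delta A[h]$-wide have total volume at most
$C_d\,\delta|P|$.
\end{lemma}

Together they limit what can be learned up to the next ``Yes''.

\begin{lemma}\label{lem:phase}
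Let $\mathcal D$ have a bounded density and let the noise have edge exponent
$\alpha$. Let $w$ be uniform in an $A$-wide convex set $P\subseteq\B$. Let
$0<H\leq A_d$, $0<\delta\leq1/(4d^2)$ and
$1\leq n\leq\delta\,\cost(A,H)/\log(e/H)$. Run any deterministic algorithm for $n$
rounds. With probability $1-O(\delta)$ one of the following occurs.
\begin{enumerate}
\item[(i)] There is no ``Yes'', the total error is at least $\delta^2nA_1$, and the
algorithm's estimate of $w$ after these rounds, if it makes one, is at distance
at least $\delta A_1$ from $w$.
\item[(ii)] There is a ``Yes'', and given the queries, noise values and responses
up to the first one, $w$ is uniform in a $\delta^3A[H]$-wide convex set.
\end{enumerate}
The implicit constant depends only on $d$, $\mathcal D$ and $F$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
Note that $R/T=T^{-\gamma_k}$, and that $\cost(sA,h)=s^{(d+1)/2}\cost(A,h)$.

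(a) We may analyze an infinite stream and count the errors of its first $T$
rounds. By regularity and Hoeffding's inequality, $\bar q$ satisfies the
hypothesis of Lemma~\ref{lem:sweep} with probability $1-e^{-\Omega(L^2)}$, for
suitable constants $c_0,r_0$. The initial box, with profile $L^4A^0$, contains
$w$. By Lemma~\ref{lem:rec} we have $h_i\leq A^{i-1}_d\leq1$, and coordinatewise
\[
 L^2\,(L^4A^{i-1})[h_i]\leq L^4A^{i-1}[h_i]=L^4A^i .
\]
Apply Lemma~\ref{lem:sweep} $k$ times. With probability
$1-e^{-\Omega(L^2)}\geq1-T^{-3}$, for each $i$ the $i$-th call takes at most
$6L^{4d+\alpha+6}R^{1+\Gamma_{i-1}}$ rounds and leaves $w$ in the box with profile
$L^4A^i$. Each answer during that call has error at most
$\sqrt d\,L^4R^{-\Gamma_{i-1}}$, so the call contributes $O(L^{4d+\alpha+10}R)$.
The initial rounds contribute $O(L^2)$. The rounds after the last call contribute
at most $T\sqrt d\,L^4R^{-\Gamma_k}=\sqrt d\,L^4R$. Dividing by $T$ proves (a).

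(b) By conditioning on its random seed, we may assume that the algorithm is
deterministic. We treat the rounds after the cutoff as skipped. For
$i=1,\ldots,k+1$, phase $i$ begins after the $(i-1)$-th ``Yes'', with phase $1$
beginning at the start. Put
\[
 \delta=1/L,\qquad n_i=\lfloor L^{-3d-6}R^{1+\Gamma_{i-1}}\rfloor .
\]
Since $R^{1+\Gamma_k}=T$, we have $n_1+\cdots+n_{k+1}\leq T$.

Call phase $i$ \emph{good} if it begins after at most $n_1+\cdots+n_{i-1}$ rounds
and if, given all earlier queries, noise values and responses, $w$ is uniform in
an $L^{-6}A^{i-1}$-wide convex set. Phase $1$ is good because $\mathcal W$ has
nonempty interior. Condition on the history before a good phase $i$. The later
queries and noise values are still independent, have their original laws, and are
independent of $w$. We apply Lemma~\ref{lem:phase} with $A=L^{-6}A^{i-1}$, $H=h_i$
and $n=n_i$. The condition $H\leq A_d$ holds because $\xi^i_d>\xi^{i-1}_d$. The
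condition on $n$ holds because $\cost(A,H)=L^{-3d-3}R^{1+\Gamma_{i-1}}$ and
$\log(e/H)=O(L)$.

In case (i) the total error is at least
\[
 L^{-2}\,n_i\,L^{-6}R^{-\Gamma_{i-1}}\geq\tfrac12L^{-3d-14}R .
\]
In case (ii) phase $i+1$ is good, because coordinatewise
$L^{-3}(L^{-6}A^{i-1})[h_i]\geq L^{-6}A^i$. Case (ii) is impossible in phase
$k+1$. Hence with probability $1-O(1/L)$ case (i) occurs in some phase, within the
first $T$ rounds. This proves (b). \qed
\end{proof}

\section{Conclusions}

For regular query distributions and noise with a known power-law edge, we found
the exact error exponent of online retrieval under every fixed cutoff on ``Yes''
answers. With uniform or truncated Laplace noise, a cutoff of $d+3$ already allows
the rate $\tilde O(1/\sqrt T)$. With the smooth noise of
Proposition~\ref{prop:smooth}, the same rate needs $\tilde\Omega(T)$ ``Yes''
answers. A curator who relies on a cutoff should therefore care about how the
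noise vanishes at its edge. Our results are asymptotic in $T$, and the power of
the logarithm in Theorem~\ref{thm:main} grows with $d$. We have not determined the
correct logarithmic factors, or how the necessary cutoff grows with $T$ at
$\alpha=2$.

\appendix

\section{Running time and memory usage}

We count exact arithmetic operations, and as in \cite{CRS} an orthonormal basis of
$\mathcal U$ is given. Expressing a query in that basis takes $O(dD)$ operations.
Passing to the current frame takes $O(d^2)$, and computing the threshold and the
answer takes $O(d)$. Each ``Yes'' adds $O(d^3)$ operations for the Gram--Schmidt
step. Apart from the basis, \textit{OnlineSweep} stores $O(d^2)$ numbers.

\section{Proofs of Lemma~\ref{lem:rec} and Corollary~\ref{cor:count}}

\begin{proof}[of Lemma~\ref{lem:rec}]
The map $\xi^{i-1}\mapsto\xi^i$ is affine, and all its coefficients and constant
terms are positive. Since $\xi^1>\xi^0$ coordinatewise, induction gives
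$\xi^i>\xi^{i-1}$. In particular $\xi^{i-1}_d<\xi^i_d$, which gives
$\xi^i_{d-1}\leq\xi^i_d$. The other inequalities $\xi^i_j\leq\xi^i_{j+1}$ follow by
induction on $i$. The identity $A^{i-1}[h_i]=A^i$ is the second half of
\eqref{eq:rec}. By the first half,
\[
 \log_R\cost(A^{i-1},h_i)=\frac m2\,\xi^i_d-\frac12\,\xi^{i-1}_1
 -\frac12\sum_j\xi^{i-1}_j=1+\xi^{i-1}_1 .
\]
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:count}]
We need the smallest $k$ with $\Gamma_k\geq1$. If $\alpha\geq2$, the vector with
all coordinates $1/(\alpha-1)$ is a fixed point of \eqref{eq:rec}. By strict
monotonicity, $\Gamma_k<1/(\alpha-1)\leq1$ for all $k$.

Let $\alpha<2$. For real $n\geq1$ the function $G_n(x)=x+(1+(1-\alpha)x)/n$ is
increasing. All coordinates of $\xi^{i-1}$ are at least $\Gamma_{i-1}$, so
$\xi^i_d\geq(2+(d+3)\Gamma_{i-1})/m$ and
\[
 \Gamma_i\geq\tfrac12(\Gamma_{i-1}+\xi^i_d)\geq G_m(\Gamma_{i-1}).
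\]
Let $\mu_i$ be the mean of the coordinates of $\xi^i$. Summing \eqref{eq:rec} gives
\[
 d\mu_i=d\mu_{i-1}+1+\Gamma_{i-1}-\alpha\xi^i_d .
\]
Since $\Gamma_{i-1}\leq\mu_{i-1}\leq\xi^i_d$, we get $\mu_i\leq G_d(\mu_{i-1})$.
Therefore the $k$-fold iterates satisfy
$G_m^k(0)\leq\Gamma_k\leq\mu_k\leq G_d^k(0)$.

If $\alpha=1$, then $G_n^k(0)=k/n$ and $m=d+3$, as required. Otherwise
$1+(1-\alpha)G_n^k(0)=(1+\frac{1-\alpha}{n})^k$, so $G_n^k(0)\geq1$ exactly when
\[
 k\geq\frac{\log(2-\alpha)}{\log(1+\frac{1-\alpha}{n})}
  =\frac{\log(2-\alpha)}{1-\alpha}\,n+O_\alpha(1).
\]
Taking $n=d$ and $n=m$ finishes the proof. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:sweep}}

\begin{proof}
Sums and products are over $j=2,\ldots,d$. Let $v_j=(w-\hat w)\cdot e^j$, so that
$|v_j|\leq A_j$, and put
\[
 \psi=v_1+\sum\frac{p_j}{p_1}v_j+\sum\frac{v_j^2}{2LA_j}.
\]
Since $p_1\geq1/L$ and $\|\bar q\|\leq1$, we have
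$|\psi|\leq(1+\sqrt d\,L+d)A_1\leq L^2A_1$. Substituting
$q_j/q_1=p_j/p_1+g_j/(LA_j)$ shows that every oracle call satisfies
\begin{equation}\label{eq:key}
 \frac{q\cdot w-\tau}{q_1}=\psi-\lambda-\sum\frac{(v_j-g_j)^2}{2LA_j}.
\end{equation}

\emph{A ``Yes'' arrives in time.} Let $\lambda^*$ be the first level that is at
most $\psi-2h$. Then $\lambda^*>\psi-3h$, and there are at most $3L^2A_1/h$ levels
up to and including $\lambda^*$. Call a vector $q$ \emph{useful} if
\[
 p_1\leq q_1\leq(1+1/L)\,p_1\quad\text{and}\quad
 |g_j-v_j|\leq\sqrt{hA_j}\ \text{ for all }j\geq2 .
\]
A useful $q$ has $|g_j|\leq2A_j$, that is, $|q_j/q_1-p_j/p_1|\leq2/L$. It
therefore lies within $O(1/L)\leq r_0$ of $\bar q$. Pass to the variables $q_1$
and $q_j/q_1$. The Jacobian is $q_1^{d-1}\geq L^{-(d-1)}$, the range of $q_1$ has
length at least $L^{-2}$, and the range of $q_j/q_1$ has length
$(2/L)\sqrt{h/A_j}$. So a query is useful with probability at least
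$c_0L^{-2d}\prod\sqrt{h/A_j}$.

A useful query is not skipped, and for it the sum in \eqref{eq:key} is at most
$dh/(2L)\leq h$. At level $\lambda^*$ it thus has $q\cdot w-\tau\geq h/L$, and it
gets a ``Yes'' with probability at least $c_1(h/L)^\alpha$. By the choice of $N$,
the probability that level $\lambda^*$ is completed without a ``Yes'' is at most
$e^{-c_0c_1L^2}$. Outside this event the number of rounds is at most
$3NL^2A_1/h\leq6L^{2d+\alpha+4}\cost(A,h)$.

\emph{The new box contains $w$.} Outside the same event, the ``Yes'' comes at a
level $\lambda>\psi-3h$. In that round the left side of \eqref{eq:key}, which we
call $b$, is positive. Hence
\[
 0<b<3h\qquad\text{and}\qquad|v_j-g_j|\leq\sqrt{6LhA_j}\quad(j\geq2).
\]
Let $\hat w'$ be the new center. Since $q\cdot f^j=0$ and $q\cdot\hat w'=\tau$,
\[
 w-\hat w'=\sum(v_j-g_j)f^j+b\,e^1 ;
\]
indeed, the two sides agree in the coordinates $2,\ldots,d$ and in their inner
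product with $q$. Also $\|f^j\|\leq\|q\|/q_1\leq L$. The $i$-th vector of the new
frame is orthogonal to $f^2,\ldots,f^i$. So the $i$-th new coordinate of
$w-\hat w'$ has absolute value at most
\[
 \sum_{j>i}L\sqrt{6LhA_j}+3h\leq L^2A[h]_i .
\]
\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:cap}}

Here and below we use three standard facts about a convex body $K\subset\R^n$. We
write $\pi_eK$ for its projection along a unit vector $e$.

\begin{enumerate}
\item[(G1)] By John's theorem \cite{John}, $K$ contains an ellipsoid whose dilate
by $n$ about its center contains $K$. We call its axes $e^1,\ldots,e^n$, with
half-lengths $a_1\geq\cdots\geq a_n$, the John axes of $K$. We have
$a_j\leq r_j(K)\leq na_j$, since every $j$-dimensional subspace contains a nonzero
vector of the span of $e^j,\ldots,e^n$.
\item[(G2)] If $K$ contains a segment of length $\ell$ parallel to $e$, then
$|\pi_eK|\leq n|K|/\ell$. Indeed, the Steiner symmetral of $K$ contains a double
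cone of total height $\ell$ over $\pi_eK$.
\item[(G3)] If $K$ has width $\ell$ in direction $e$, then every section orthogonal
to $e$ has volume at most $n|K|/\ell$, by taking cones to the two extreme points.
So a slab of width $h$ orthogonal to $e$ contains at most a fraction $nh/\ell$ of
$K$.
\end{enumerate}

\begin{proof}
We may assume that $K$ and $P$ are closed. Use the John axes of $P$ as
coordinates, and translate $P$ so that $|x_j|\leq da_j$ on $P$. Write $q=(q_1,p)$
and $x=(x_1,y)$ with $p,y\in\R^{d-1}$, and fix $q_1\neq0$. For given $(p,y)$, the
values of $x_1$ with $x\in\capp(K,q,H)$ lie in an interval of length at most
$\min(2,H/|q_1|)$. Let $G$ be the compact set of pairs $(p,y)$ with $\|p\|\leq1$
for which such an $x_1$ exists.

Take $(p,y),(p',y')\in G$, with corresponding vectors $q,x$ and $q',x'$. Then
$q\cdot(x-x')\geq-H$ and $q'\cdot(x'-x)\geq-H$. Since $q_1=q_1'$, adding these gives
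\[
 (p-p')\cdot(y-y')\geq-2H .
\]
Let $M=\mathrm{diag}(a_2,\ldots,a_d)$, and apply the volume-preserving map
$(p,y)\mapsto(p,y+Mp)$ to $G$. The second component lies in a box of volume
$O(\det M)$. If two points of $G$ have the same second component, then
$y-y'=-M(p-p')$, so $(p-p')\cdot M(p-p')\leq2H$. Each fiber therefore has volume
$O(H^{(d-1)/2}/\sqrt{\det M})$, and
\[
 |G|=O\big(H^{(d-1)/2}\sqrt{a_2\cdots a_d}\big).
\]
For $d=1$ we read this as $|G|\leq1$. Now multiply by $\min(2,H/|q_1|)$ and
integrate over $q_1\in[-1,1]$. The integral in the lemma is
\[
 O\big(H^{(d+1)/2}\log(e/H)\sqrt{a_2\cdots a_d}\big).
\]
It remains to use $a_1\cdots a_d=O(|P|)$ and $a_j\geq A_j/d$. All constants depend
only on $d$. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:peel}}

\begin{proof}
Let $S(K)$ be the surface area of a convex set $K\subset\R^n$, with $S(K)=0$ if $K$
has empty interior. For $n=1$ it counts the endpoints. Surface area is monotone
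under inclusion of convex sets.

\emph{One cut.} Let a piece $C$ of volume $V>0$ be cut from $K$, and suppose that
$C$ contains a point of depth at least $h$. Suppose also that $C$ has width at
most $b$ in a direction $e$. Then $|\pi_eC|\geq V/b$, and so $S(C)\geq2V/b$. We
bound the loss $\Delta=S(K)-S(K\setminus C)$ from below. If $K\setminus C$ has
empty interior, then $\Delta\geq S(C)\geq2V/b$. In that case both inequalities
below hold for every $e$.

Otherwise the boundary of $C$ consists of a base $Q$ in the cutting hyperplane and
a dome $\Sigma$, and $\Delta=|\Sigma|-|Q|=S(C)-2|Q|$. The cone from the deep point
over $Q$ shows that $|Q|\leq nV/h$. Consequently
\begin{equation}\label{eq:thin}
 V\leq b\,\Delta\qquad\text{if }b\leq h/(2n).
\end{equation}
Now suppose that $e$ is parallel to the cutting hyperplane. Let $\nu_0$ be the unit
normal of that hyperplane pointing into $C$, and let $\nu$ be the outer unit normal
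of $\Sigma$. Then
\[
 \int_\Sigma\nu\cdot\nu_0=|Q|,\qquad
 \int_\Sigma|\nu\cdot e|=2|\pi_eC|\geq2V/b .
\]
The vector $(\nu\cdot\nu_0,|\nu\cdot e|)$ has length at most $1$, so the triangle
inequality gives $|\Sigma|\geq\sqrt{|Q|^2+4V^2/b^2}$. The function
$x\mapsto\sqrt{x^2+4V^2/b^2}-x$ is decreasing, so
\[
 \Delta\geq V\Big(\sqrt{n^2/h^2+4/b^2}-n/h\Big)\geq V\,\frac{4/b^2}{2n/h+2/b}.
\]
In particular
\begin{equation}\label{eq:narrow}
 V\leq(b+nb^2/h)\,\Delta\qquad\text{if $e$ is parallel to the cutting hyperplane.}
\end{equation}

\emph{The available surface area.} Let $E$ be the span of the first $n$ John axes
of $P$, and let $P_y=P\cap(y+E)$ for $y\in E^\perp$. Every unit vector $\nu\in E$
has $\sum_{i\leq n}|\nu\cdot e^i|\geq1$, so
$S(P_y)\leq2\sum_{i\leq n}|\pi_{e^i}P_y|$. By Fubini's theorem, (G1) and (G2),
\begin{equation}\label{eq:area}
 \int_{E^\perp}S(P_y)\,dy\leq2\sum_{i\leq n}|\pi_{e^i}P|=O(|P|/A_n).
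\end{equation}

\emph{The radii $r_j$ with $j<d$.} Put $\rho=\delta\sqrt{hA_{j+1}}$ and $n=j+1$.
The peeling of $P$ induces a peeling of each $P_y$, and depths can only increase.
(A cut parallel to $E$ removes either nothing or all that remains of the section.)
Consider a piece with $r_j(C_t)<\rho$ whose section $C=C_t\cap(y+E)$ has positive
volume and contains a point of depth at least $h$. Then $r_j(C)<\rho$, so the last
two John axes of $C$ have half-length less than $\rho$. By (G1), $C$ has width at
most $b=2n\rho$ in every direction of the plane that they span. This plane
contains a direction parallel to the cutting hyperplane, so \eqref{eq:narrow}
applies. The losses within one section sum to at most $S(P_y)$. By
\eqref{eq:area}, the points of depth at least $h$ in pieces with $r_j(C_t)<\rho$
have volume
\[
 O\Big(\frac{\rho+\rho^2/h}{A_{j+1}}\,|P|\Big)=O(\delta|P|),
\]
where we used $h\leq A_{j+1}$.

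\emph{The radius $r_d$.} By (G1), a piece of positive volume with
$r_d(C_t)<\delta h$ has width at most $b=2d\delta h\leq h/(2d)$ in some direction.
Apply \eqref{eq:thin} and \eqref{eq:area} with $n=d$. The pieces of this kind that
contain a point of depth at least $h$ have total volume
$O(b|P|/A_d)=O(\delta|P|)$. Summing over $j=1,\ldots,d$ proves the lemma. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:phase}}

\begin{proof}
Consider the \emph{all-No run}, in which the algorithm receives the actual queries
but is told ``No'' in every round. Let $\tau^t$ and $z^t$ be its thresholds and
answers in that run. Define a peeling of $P$ by
\[
 C_t=\{x\in K_{t-1}:\ q^t\cdot x>\tau^t+\zeta^t\},\qquad t=1,\ldots,n .
\]
All these objects are independent of $w$. The real run has its first ``Yes'' in
round $t$ exactly when $w\in C_t$. In that case, given the history, $w$ is uniform
in $C_t$. If $w\in K_n$, the two runs coincide.

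\emph{No ``Yes''.} Let $e$ be the direction of a segment of length $2A_1$ in the
closure of $P$. Since the density is bounded, $\PP(|q^t\cdot e|<\delta)=O(\delta)$.
By Markov's inequality, with probability $1-O(\delta)$ at least half of the queries
have $|q^t\cdot e|\geq\delta$. In that case the triangle inequality shows that the
set
\[
 \Big\{x\in P:\ \sum_t|z^t-q^t\cdot x|<\delta^2nA_1\Big\}
\]
meets each line parallel to $e$ in a set of diameter at most $4\delta A_1$. The
same is true of the ball of radius $\delta A_1$ around the estimate made in the
all-No run. By (G2), each of these sets covers a fraction $O(\delta)$ of $P$. So
the probability that there is no ``Yes'' and (i) fails is $O(\delta)$.

\emph{Few points are shallow.} Put $h=\delta^2H$, and call a point of a piece
\emph{shallow} if its depth is less than $h$. We claim that the shallow points have
expected volume $O(\delta|P|)$. Let $\eta_t=\sup_{x\in K_{t-1}}q^t\cdot x-\tau^t$.
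The piece $C_t$ is empty unless $\zeta^t<\eta_t$. We assign each round to the first
of the following three classes that applies. The class of round $t$ does not
depend on $\zeta^t$.

1. \emph{The set $K_{t-1}$ lies in a slab of width $\delta H$.} The pieces of all
such rounds lie in the first such set. Since $P$ has width at least $2H$ in every
direction, (G3) bounds their total volume by $d\delta|P|$.

2. \emph{We have $\eta_t\leq H$.} Then $C_t\subseteq\capp(K_{t-1},q^t,H)$, and $C_t$
is empty unless $\zeta^t<H$. The variables $K_{t-1}$, $q^t$ and $\zeta^t$ are
independent. By Lemma~\ref{lem:cap} and $F(H)\leq c_2H^\alpha$, the pieces of these
rounds have expected total volume
\[
 O\Big(\frac{n\log(e/H)}{\cost(A,H)}\,|P|\Big)=O(\delta|P|).
\]

3. \emph{All other rounds.} Condition on everything before $\zeta^t$, and let
$\hat C=\capp(K_{t-1},q^t,\eta_t)\supseteq C_t$. Since $\|q^t\|\leq1$, $\eta_t>H$,
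and the round is not in class 1, the width of $\hat C$ in direction $q^t$ is at
least $\delta H$. The shallow points of $C_t$ lie in a slab of width $h$ orthogonal
to $q^t$. By (G3), their expected volume is at most $F(\eta_t)\,d\delta\,|\hat C|$.

On the other hand, if $\zeta^t<\eta_t/2$, then $C_t$ contains
$\capp(K_{t-1},q^t,\eta_t/2)$. Shrinking $\hat C$ by the factor $1/2$ towards a
point of its closure that maximizes $q^t\cdot x$ shows that this cap has volume at
least $2^{-d}|\hat C|$. So $\EE|C_t|\geq2^{-d}F(\eta_t/2)|\hat C|$. The edge
condition and the monotonicity of $F$ give $F(x)=O(F(x/2))$ uniformly in $x>0$.
The shallow points of $C_t$ thus have expected volume $O(\delta\,\EE|C_t|)$. Since
$\sum_t|C_t|\leq|P|$, the claim follows.

\emph{Conclusion.} By the claim and Lemma~\ref{lem:peel}, the probability that $w$
lies in a piece that is not $\delta A[h]$-wide is $O(\delta)$. Coordinatewise,
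$\delta A[\delta^2H]\geq\delta^3A[H]$. So the probability that there is a ``Yes''
and (ii) fails is $O(\delta)$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:any}}

The algorithm combines the padded quantile cuts of \cite{LPS} with log-concave
weights, which were used for contextual search in \cite{PPS}. We need the following
facts from \cite{LV}. Marginals of log-concave densities are log-concave. If a real
variable $Y$ has a log-concave density, mean $\mu$ and standard deviation $\sigma$,
then the density is at most $1/\sigma$ and $\PP(|Y-\mu|\geq s\sigma)\leq e^{1-s}$.

\begin{proof}
Put $k=\lfloor3d/(2-\alpha)\rfloor$ and
\[
 \varphi=T^{-\frac{2-\alpha}{2+2\alpha}},\qquad
 \rho=\varphi/\sqrt T=\varphi^{3/(2-\alpha)} .
\]
We describe the algorithm for an oracle without cutoff, and show that with
probability at least $1-T^{-3}$ it receives at most $k$ ``Yes'' answers and has the
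stated error. With the cutoff it reads silence as ``No'', and on that event it
behaves identically.

Let $W_0$ be the indicator function of $2\B$. In round $t$, let $X$ have density
proportional to $W_{t-1}$, and let $\mu_t$ and $\sigma_t$ be the mean and standard
deviation of $q^t\cdot X$. Answer $\mu_t$. If $\sigma_t<8/\sqrt T$, skip the round
and keep the weights. Otherwise choose $a$ with $\PP(q^t\cdot X>a)=\varphi$, call
the oracle with $\tau^t=a+\rho$, and set
\[
 W_t(x)=W_{t-1}(x)\cdot
 \begin{cases}
  \mathbf 1[q^t\cdot x>a] & \text{after ``Yes'',}\\
  \exp\big(-L^{-2}(q^t\cdot x-a-2\rho)_+^\alpha\big) & \text{after ``No''.}
 \end{cases}
\]
Since $\alpha\geq1$, every $W_t$ is log-concave. Let $Z_t=\int W_t$.

\emph{The weight near $w$ survives.} Let $N_t$ be the number of ``Yes'' answers up
to round $t$, and let $p_t=F(q^t\cdot w-\tau^t)$. The process
$\exp(\frac12\sum_{s\leq t}p_s-N_t)$ is a nonnegative supermartingale. So with
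probability at least $1-T^{-3}$ we have $\sum_{s\leq t}p_s\leq2N_t+6L$ for all $t$.
We work on this event.

Let $\|x-w\|\leq\rho$. A ``Yes'' implies $q^t\cdot x>a$, so it does not change the
weight of $x$. Since $q^t\cdot w-\tau^t\leq3$, every oracle call satisfies
\[
 (q^t\cdot x-a-2\rho)_+^\alpha\leq(q^t\cdot w-\tau^t)_+^\alpha\leq9p_t/c_1 .
\]
As long as $N_t\leq k+1$, we therefore have $W_t\geq e^{-1}$ on $w+\rho\B$ for
large $T$, and
\begin{equation}\label{eq:Z}
 Z_t/Z_0\geq e^{-1}(\rho/2)^d .
\end{equation}
Each ``Yes'' multiplies $Z_t$ by $\varphi$. Since $k+1>3d/(2-\alpha)$, the value
$N_t=k+1$ contradicts \eqref{eq:Z} for large $T$. Thus $N_T\leq k$, and these
bounds hold for all $t$.

\emph{The error.} On at least half of the ball $w+\rho\B$ we have
$|q^t\cdot x-\mu_t|\geq|q^t\cdot w-\mu_t|$, and $X$ lies in that half with
probability at least $(\rho/2)^d/(2e)$. The tail bound gives
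$|q^t\cdot w-\mu_t|=O(dL\sigma_t)$.

Consider a round that is not skipped and gets a ``No''. Here
$2\rho\leq\varphi\sigma_t/4$. By the density bound,
$q^t\cdot X>a+\varphi\sigma_t/2$ with probability at least $\varphi/2$. On that
event the weight is multiplied by at most
$\exp(-L^{-2}(\varphi\sigma_t/4)^\alpha)$. Hence
\[
 Z_t\leq Z_{t-1}\exp\big(-\varphi^{1+\alpha}\sigma_t^\alpha/(64L^2)\big).
\]
Since $\varphi^{1+\alpha}=T^{\alpha/2-1}$, inequality \eqref{eq:Z} gives
$\frac1T\sum\sigma_t^\alpha=O(dL^3T^{-\alpha/2})$, with the sum over these rounds.
By H\"older's inequality they contribute $O(dL^3/\sqrt T)$ to
$\frac1T\sum_t\sigma_t$. Skipped rounds contribute at most $8/\sqrt T$, and rounds
with a ``Yes'' at most $2k/T$. Therefore $e_{av}=O(d^2L^4/\sqrt T)$. \qed
\end{proof}

\section{Proof of Proposition~\ref{prop:smooth}}

\begin{proof}
This is the standard two-point argument. Fix a unit vector $e$ with
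$\EE|q\cdot e|>0$, and condition on the queries and on the algorithm's seed. The
sequence of responses takes finitely many values, and their probabilities are
continuously differentiable in $w$. Let $p_t$ be the conditional probability of a
``Yes'' in round $t$, so that $\sum_t\EE p_t\leq k$. By the chain rule, the
assumption on $F'$ and Jensen's inequality, the Fisher information of the responses
in direction $e$ is at most
\[
 C^2\sum_t\EE\,p_t^{1-2/\alpha}\leq C^2\,T\,(k/T)^{1-2/\alpha}=:I .
\]
Choose $w,w'\in\mathcal W$ with $w'-w=c'e/\sqrt I$, where $c'\leq1$ is a small
constant. By the Cauchy--Schwarz inequality along the segment between them, the two
laws of the responses are at total variation distance at most $1/2$. Hence
\[
 \EE_w|z^t-q^t\cdot w|+\EE_{w'}|z^t-q^t\cdot w'|\geq\tfrac12|q^t\cdot(w-w')| .
\]
Averaging over $t$, the queries and the seed shows that one of $w,w'$ has expected
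average error $\Omega(I^{-1/2})$, with a constant independent of $k$ and $T$. \qed
\end{proof}

\section{Online-to-batch conversion}

\begin{proof}[of Corollary~\ref{cor:batch}]
Define $A^i$ and $h_i$ as in \eqref{eq:param}, using the modified recursion and a
value of $R$ chosen below. The proof of Lemma~\ref{lem:rec} applies unchanged,
except that now $\cost(A^{i-1},h_i)=R$. Since $\mathcal D$ has a bounded density on
$\B$, we have $\EE|q\cdot v|=\Theta(\|v\|)$. So it suffices to consider
$\|w_T-w\|$.

For the upper bound take $R=T/L^{4d+\alpha+7}$ and run \textit{OnlineSweep}. As in
the proof of Theorem~\ref{thm:main}(a), with probability at least $1-T^{-3}$ each
call takes at most $6T/L$ rounds. All $k$ calls then finish, and the final center is
within $\sqrt d\,L^4R^{-\beta_k}$ of $w$.

For the lower bound take $R=L^{3d+6}T$. Extend the run past time $T$ by skipped
rounds, during which the estimate stays equal to $w_T$. Repeat the proof of
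Theorem~\ref{thm:main}(b) on the extended run, with $n_i=T$ in every phase. With
probability $1-O(1/L)$, case (i) of Lemma~\ref{lem:phase} occurs in some phase
$i\leq k+1$. After $T$ rounds of that phase the estimate is $w_T$, so
\[
 \|w_T-w\|\geq L^{-7}R^{-\beta_{i-1}}\geq L^{-7}R^{-\beta_k}.
\]
\qed
\end{proof}

\end{document}
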